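# Limits of Recycling: The Cost of High-Dimensional Checkpoint Ensembles from Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Shejwalkar et al. showed that, for smooth strongly convex losses in dimension $p$, $k$ checkpoints of one private Langevin run can replace $k$ independent runs in variance estimation. For error $\Delta$, they space the checkpoints about $\ln(p/\Delta)$ apart. In this work, we determine how far this can be improved. We consider all adaptive algorithms that access such a loss through unclipped gradients with Gaussian noise. The number of queries is unlimited. The *cost* is their total precision, which is proportional to the zCDP budget under composition.

For large $p$, $k\le p^{0.99}$, and $\Delta$ between $1/p$ and a small constant, we prove two tight bounds. First, producing $k$ models whose average prediction is as good as that of $k$ independent stationary models, up to $\Delta$ for every bounded statistic, costs $\Theta(\ln p+k\ln(1/\Delta))$. Second, producing $k$ models that are jointly $\Delta$-close to independent stationary models costs $\Theta(k\ln p)$. Suitably spaced checkpoints attain both bounds. The logarithms come from working with noisy gradients: $k$ exact samples already satisfy the privacy guarantee of a run of cost $2k$.

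## 1 Introduction

Differentially private (DP) training adds noise to gradients, so its predictions change from run to run. Averaging over independent runs reduces this variation, and comparing the runs measures it, but every run consumes privacy budget. Shejwalkar et al. [2022] propose using the checkpoints of a single run instead, since the usual privacy analysis already pays for all of them.

Their analysis concerns Langevin diffusion (DP-LD) on a $1$-strongly convex, $M$-smooth loss in dimension $p$, started within distance $R$ of the minimizer. With a burn-in of order $\ln(M(R^2+p)/\Delta)$ and a spacing of order $\ln(Mp/\Delta)$, the checkpoints behave like independent models for variance estimation, up to error $\Delta$. The privacy budget is proportional to the length of the run, so $k$ models cost
$$O\big(\ln(1+R)+k\ln(Mp/\Delta)\big).$$
The same paper proposes feeding aggregates of checkpoints back into training, and aggregating them again afterwards. This raises a question: *can some way of training on, or post-processing, checkpoints yield more models from the same budget?*

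**Contributions in brief:** We answer this question up to universal constants, for $k\le p^{0.99}$ and $\Delta$ between $1/p$ and a small constant. Our lower bounds hold for every algorithm that sees the loss through unclipped, Gaussian-noised gradients. It may choose its query points and noise levels adaptively, make any number of queries, and compute anything from the answers.

**Reducing the cost with closer checkpoints (Section 3):** The guarantee of Shejwalkar et al. is available at cost $O(\ln p+k\ln(1/\Delta))$. The dimension is paid for once, and $M$ and $R$ disappear. This part combines classical facts about Langevin diffusion with a decreasing noise schedule.

**Lower bounds for all noisy-gradient algorithms (Section 4):** Our main result is that this cost is optimal. The lower bound holds even if the minimizer is known, $M=2$, and only the uniform average of the predictions has to behave well. We also show that $k$ *jointly* near-independent models cost $\Theta(k\ln p)$. For that stronger goal, no form of recycling beats well-initialized independent runs by more than a constant factor.

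The closest earlier lower bound is due to Chewi et al. [2023]. They show that one Gaussian sample needs $\Omega(\sqrt M\ln p)$ exact gradient queries, for condition numbers $M$ up to a small power of $p$. We borrow their use of rotation invariance. For general strongly log-concave targets, Zhou and Suzuki [2026] prove a superpolylogarithmic query bound, and Dogariu [2026] proves an $\Omega(\ln p)$ bound on parallel rounds. These results count queries or rounds, both of which are free in our model.

Chatterji et al. [2022], Chen et al. [2026], and Ou and Wang [2026] study the complexity of drawing one sample from stochastic gradients. Zare Moayedi et al. [2026] study a different private multi-sampling problem, in which the target is the Gaussian that generated the data. To our knowledge, no earlier bound forces each of $k$ samples to consume a logarithmic amount of precision.

Such a bound cannot follow from the privacy of the outputs alone. By a theorem of Gopi et al. [2022], $k$ exact samples satisfy the privacy guarantee of a run of cost $2k$. Our second bound therefore shows a $\Theta(\ln p)$ gap between this mechanism and its best noisy-gradient implementation accounted for by composition.

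## 2 Background and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.1 Losses and Langevin Diffusion

Fix $M\ge2$ and $R\ge0$. A loss $\mathcal L:\mathbb R^p\to\mathbb R$ is *admissible* if it is $C^2$, satisfies $I\preceq\nabla^2\mathcal L\preceq MI$, and has a minimizer $\theta^*$ with $\|\theta^*\|\le R$. DP-LD is the process
$$d\theta_t=-\nabla\mathcal L(\theta_t)\,dt+\sqrt2\,dB_t,$$
whose stationary law is $\mu_{\mathcal L}\propto e^{-\mathcal L}$. Its Euler discretization is called DP-SGLD. We use four standard facts; see Bakry et al. [2014] and, for the last, Dalalyan [2017].

- **(F1)** $\mathbb E_{\mu_{\mathcal L}}\|\theta-\theta^*\|^2\le p$.
- **(F2)** At stationarity, $|\mathrm{Cov}(f(\theta_0),f(\theta_t))|\le e^{-t}\,\mathrm{Var}_{\mu_{\mathcal L}}(f)$.
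- **(F3)** If $\theta_0\sim\nu$, then $\mathrm{KL}(\mathrm{law}(\theta_t)\,\|\,\mu_{\mathcal L})\le \mathcal W_2^2(\nu,\mu_{\mathcal L})/(2(e^{2t}-1))$, where $\mathcal W_2$ is the Wasserstein distance.
- **(F4)** On a fixed time interval, DP-SGLD interpolated by Brownian bridges converges to DP-LD in total variation (TV) as the step size vanishes. Given a bound on $\mathbb E\|\theta_0-\theta^*\|^2$, the convergence is uniform over admissible losses.

### 2.2 Noisy-Gradient Algorithms and Their Privacy

**Definition 2.1 (Cost).** A *noisy-gradient algorithm* is a randomized algorithm that makes an arbitrary finite number of adaptive queries $(\theta,\eta)$ with $\eta>0$. Each query returns
$$\hat g=\nabla\mathcal L(\theta)+\mathcal N(0,(2/\eta)I),$$
with fresh noise. The algorithm has *cost* at most $T$ if the weights $\eta$ sum to at most $T$ on every execution.

A DP-SGLD step $\theta\leftarrow\theta-\eta\hat g$ has weight $\eta$, so a run of length $T$ costs $T$. The definition also covers momentum, noise schedules, restarts, and any aggregation of checkpoints during or after training.

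Suppose that changing one record changes $\nabla\mathcal L$ by at most $L$ everywhere. A query is then $(\eta L^2/4)$-zCDP [Bun and Steinke, 2016]. Composition gives $(TL^2/4)$-zCDP for the whole transcript, even with adaptive weights [Feldman and Zrnic, 2021]. In comparison, the laws $\mu_{\mathcal L}$ of neighboring data sets are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(L,1)$ [Gopi et al., 2022]. Thus $k$ exact samples are $(kL^2/2)$-zCDP, which corresponds to $T=2k$.

### 2.3 Two Guarantees for an Ensemble

**Definition 2.2.** Let $\theta_1,\dots,\theta_k$ be random models and $\mu$ a distribution. The models are *$\Delta$-independent* for $\mu$ if their joint law is within $\Delta$ of $\mu^{\otimes k}$ in TV. They are *$\Delta$-calibrated* for $\mu$ if, for every measurable $f:\mathbb R^p\to[-1,1]$, the average $\bar f=\frac1k\sum_i f(\theta_i)$ satisfies
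$$|\mathbb E\bar f-\mathbb E_\mu f|\le\Delta,\qquad k\,\mathrm{Var}(\bar f)\le\mathrm{Var}_\mu(f)+\Delta .$$
We write $T_{\rm ind}$ and $T_{\rm cal}$ for the infimum cost of an algorithm that meets the respective guarantee for $\mu_{\mathcal L}$ on every admissible $\mathcal L$.

Calibration is weaker than the conclusion of Shejwalkar et al. [2022, Theorem A.1]. Their checkpoints have marginals within $O(\Delta)$ of $\mu_{\mathcal L}$. Moreover, if $s^2$ is the sample variance of the $f(\theta_i)$, their theorem states that for all convex weights $w$,
$$\Big|\,\|w\|^2\,\mathbb E s^2-\mathrm{Var}\Big(\sum_i w_if(\theta_i)\Big)\Big|=O(\Delta\|w\|^2).\tag{1}$$
Applying (1) to uniform weights and to a single checkpoint gives $O(\Delta)$-calibration. We prove our upper bound for the stronger guarantee and our lower bound for the weaker one.

## 3 Using Closer Checkpoints to Reduce the Cost

Far from the minimizer, very noisy gradients suffice. The first phase below exploits this with geometrically decreasing noise, a familiar device in private optimization [e.g., Feldman et al., 2020].

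> **Algorithm 1: Warm-up, then checkpoints with spacing $\gamma$.**
>
> 1. Set $\theta=0$ and $q=1-1/M$, and choose $J$ with $q^{2J}R^2\le p$.
> 2. For $j=1,\dots,J$, query $\theta$ with weight $q^{J-j}/M$ and set $\theta\leftarrow\theta-\hat g/M$.
> 3. Run DP-SGLD from $\theta$ with a sufficiently small step size.
> 4. Return its iterates at times $t_1+(i-1)\gamma$ for $i\in[k]$, where $t_1=\ln(32k\sqrt p/\Delta)$.

**Theorem 3.1.** *Let $k,p\ge1$ and $0<\Delta\le1/2$. Algorithm 1 costs at most $1+t_1+(k-1)\gamma$. On every admissible loss:*

1. *With $\gamma=\ln(8/\Delta)$, its outputs are $\Delta$-calibrated, and they satisfy (1) when $k\ge2$.*
2. *With $\gamma=\ln(4\sqrt{kp}/\Delta)$, its outputs are $\Delta$-independent.*

*Proof.* The warm-up weights sum to at most $1$. Each gradient step is a $q$-contraction, so after the warm-up
$$\mathbb E\|\theta-\theta^*\|^2\le q^{2J}R^2+\sum_{i\ge0}q^{2i}\frac{2p}{Mq^i}\le3p .$$
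By (F1), the squared Wasserstein distance to $\mu_{\mathcal L}$ is at most $8p$. By (F3) and Pinsker's inequality, DP-LD at time $t_1$ is within $2\sqrt p\,e^{-t_1}=\Delta/(16k)$ of $\mu_{\mathcal L}$ in TV. By (F4), we can choose the step size so that the outputs are jointly within $\tau=\Delta/(8k)$ of the checkpoints of stationary DP-LD.

For part 1, let $v=\mathrm{Var}_{\mu_{\mathcal L}}(f)$. By (F2), the stationary covariance matrix of $(f(\theta_i))_i$ is within $2e^{-\gamma}/(1-e^{-\gamma})\le\Delta/2$ of $vI$ in operator norm. At stationarity, therefore,
$$\mathrm{Var}\Big(\sum_iw_if(\theta_i)\Big)=(v\pm\Delta/2)\|w\|^2,\qquad \mathbb Es^2=v\pm\Delta/2 .$$
A TV change of $\tau$ moves $\mathbb E\bar f$ and $\mathbb Es^2$ by at most $2\tau$. It moves the displayed variance by at most $4\tau\le\Delta\|w\|^2/2$. Both claims follow.

For part 2, the chain rule, (F1) and (F3) bound the KL divergence from the stationary checkpoints to $\mu_{\mathcal L}^{\otimes k}$ by $kp/(e^{2\gamma}-1)\le2kpe^{-2\gamma}$. The total TV error is at most $\Delta/4+\tau\le\Delta$. ∎

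## 4 Quantifying the Cost That No Algorithm Avoids

### 4.1 Matching Lower Bounds

Algorithm 1 discards nearly all of its iterates and never combines two of them. Nevertheless, its cost is optimal.

**Theorem 4.1 (Simplified version of Theorem A.1).** *There is a universal $\Delta_0>0$ such that, for all sufficiently large $p$, all $M\ge2$ and $R\ge0$, all $1\le k\le p^{0.99}$, and all $1/p\le\Delta\le\Delta_0$,*
$$T_{\rm cal}=\Theta\big(\ln p+k\ln(1/\Delta)\big),\qquad T_{\rm ind}=\Theta(k\ln p).$$
*The implied constants are universal.*

### 4.2 Proof Intuition

The full proof is in Appendix A. The hard loss is essentially quadratic, with Hessian $\frac32I+bW$ for a random symmetric matrix $W$. Along an eigenvector of $W$ with eigenvalue $\lambda$, independent models have $k\times k$ covariance $I/\alpha(\lambda)$, where $\alpha(\lambda)=\frac32+b\lambda$.

We first simulate any algorithm using one weak observation of all of $W$ and far fewer than $p$ queries. Rotation invariance then lets us describe each execution by a linear recursion. In the direction $\lambda$, this recursion has an output covariance $H(\lambda)$ that is polynomial in $\lambda$. We study
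$$P(\lambda)=\det\big(I-\alpha(\lambda)H(\lambda)\big),$$
which has three properties.

1. If the outputs are calibrated, then $|P|\le\Delta^{\Omega(k)}$ on much of $[-1,1]$. Taking a determinant is what puts $k$ in the exponent.
2. At the zero of $\alpha$, we have $P=1$.
3. On any fixed disc in $\mathbb C$, we have $|P|\le e^{O(T+k)}$. This holds regardless of the degree of $P$, because each query is chosen before its noise is drawn.

An analytic function can have all three properties only if $k\ln(1/\Delta)=O(T+k)$. Joint independence gives the first property with a power of $k/p$ in place of $\Delta$.

**Remark:** In the range of Theorem 4.1, we obtain the following.

- Each independent run that samples from $\mu_{\mathcal L}$ costs $\Omega(\ln p)$. For calibration, checkpoints therefore save a factor $\Theta(\min\{k,\ln p/\ln(1/\Delta)\})$, *even with perfect initialization*. No noisy-gradient algorithm saves more.
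- For guarantee (1), the $\ln p$ in the burn-in and the $\ln(1/\Delta)$ in the spacing are necessary. The $\ln p$ in the spacing is not.
- If the checkpoints must serve as i.i.d. models in an arbitrary downstream procedure, the $\ln p$ per model is necessary too.

## 5 Conclusions

For smooth strongly convex losses, in the range of Theorem 4.1, we found the optimal order of the cost of calibrated and of nearly independent ensembles. A warm-up followed by evenly spaced checkpoints attains both. Our bounds concern unclipped Gaussian-noised gradients whose privacy is accounted for by composition. They do not limit analyses that hide intermediate iterates, or variance estimators that do not output an ensemble. The sharp constants and the regime $k\ge p$ remain open.

## A Details and Extensions for Theorem 4.1

### A.1 Proof of Theorem 4.1

**Theorem A.1.** *There are universal $c_0,c>0$ such that, for all $M\ge2$, $R\ge0$ and $1\le k\le c_0p$:*

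1. *If $0<\Delta\le1/2$, then $T_{\rm ind}\ge c\,k\ln(p/k)$.*
2. *If $0<\Delta\le c_0$, then $T_{\rm cal}\ge c\,\big(\ln p+k\ln\min\{1/\Delta,\ p/k\}\big)$.*

Theorem 4.1 follows from this and Theorem 3.1, since $p/k\ge p^{0.01}\ge\Delta^{-0.01}$ in its range. Throughout the appendix, set
$$\varepsilon=(k/p)^{1/24},\qquad h=\varepsilon^3 .$$
By taking $c_0$ small, we may assume that $\varepsilon$ is small and $p$ is large.

**The hard losses:** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For symmetric $W$, define
$$\mathcal L_W(\theta)=\tfrac34\|\theta\|^2+\tfrac b2\,\chi(\|\theta\|^2/p)\,\theta^\top W\theta .$$
Its gradient is $\frac32\theta+bJ_\theta W\theta$, where $J_\theta=\chi I+\chi'\theta\theta^\top/p$, with $\chi$ and $\chi'$ evaluated at $\|\theta\|^2/p$. The Hessian of the second term has norm at most $Cb\|W\|$. Fix a universal $b\in(0,1/12]$ such that $b\|J_\theta\|\le1$ always, and this Hessian has norm at most $1/4$ whenever $\|W\|\le3$.

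For $\|W\|\le 3$, the loss is admissible and has minimizer $0$. Put
$$\alpha(\lambda)=\tfrac32+b\lambda,\qquad \nu_W=\mathcal N(0,\alpha(W)^{-1}).$$
Both $\nu_W$ and $\mu_{\mathcal L_W}$ are $\frac54$-strongly log-concave with mode $0$. Each has second moment at most $4p/5$, and hence, by concentration, mass at most $e^{-cp}$ outside the ball $\|\theta\|^2\le p$. Their conditional laws on this ball agree, so their TV distance is at most $2e^{-cp}$.

**Reduction to noisy products:** A *product algorithm with budget $T$* adaptively chooses finitely many vectors $x_t$ with $\sum_t\|x_t\|^2\le pT$. It observes $Wx_t+z_t$, where the $z_t\sim\mathcal N(0,I)$ are fresh.

Such an algorithm can simulate any noisy-gradient algorithm of cost $T$ on $\mathcal L_W$. If $\|\theta\|^2\ge2p$, the gradient does not depend on $W$. Otherwise, query $x=\sqrt{\eta/2}\,\theta$, receive $y$, and return
$$\tfrac32\theta+\sqrt{2/\eta}\,\big(bJ_\theta y+(I-b^2J_\theta^2)^{1/2}z'\big),\qquad z'\sim\mathcal N(0,I).$$
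This answer has the required law, and $\|x\|^2\le\eta p$.

**The prior:** We draw $W$ from the Gaussian orthogonal ensemble (GOE), with density proportional to $e^{-p\|W\|_F^2/4}$. With probability tending to one, $\|W\|\le3$ and the empirical spectral distribution is within Kolmogorov distance $p^{-1/2}$ of the semicircle law on $[-2,2]$ [Erdős et al., 2012].

Call $W$ *regular* if $\|W\|\le3$ and each interval $[\lambda-h,\lambda+h]$ with $\lambda\in[-1,1]$ contains at least $ph/4$ eigenvalues. Since $h\ge p^{-1/8}$, a GOE matrix times any fixed factor in $[0.99,1]$ is regular with probability at least $0.99$.

Define the spectral window
$$\Phi_\lambda(W)=\frac{((W-\lambda)^2+h^2)^{-1}}{\operatorname{tr}\big[((W-\lambda)^2+h^2)^{-1}\big]} .$$
For regular $W$ and $\lambda\in[-1,1]$, the denominator is at least $p/(8h)$. Hence
$$\|\Phi_\lambda\|\le\frac8{ph},\qquad \|\Phi_\lambda\cdot(W-\lambda)^2\|\le\frac{8h}p,\qquad \int_{-1}^1\Phi_\lambda\,d\lambda\preceq\frac{8\pi}pI.\tag{2}$$

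**The defect:** For a $k\times k$ matrix $E$, let
$$\operatorname{def}(E)=\frac1k\inf_{E'}\big\{\operatorname{rank}E'+\|E-E'\|_1\big\}.$$
This quantity is subadditive, orthogonally invariant, and at most $\|E\|_1/k$. For outputs $X=[\theta_1,\dots,\theta_k]$, let
$$d(W,X)=\int_{-1}^1\operatorname{def}\big(I-\alpha(\lambda)X^\top\Phi_\lambda(W)X\big)\,d\lambda .$$

The theorem rests on two lemmas, proved in Sections A.2 and A.3. The first says that calibration forces a small defect, and the second says that a small defect is expensive.

**Lemma A.2.** *Fix a regular $W$ and $\Delta\in[0,1]$. If the columns of $X$ are $\Delta$-calibrated for $\nu_W$, then $\mathbb E\,d(W,X)\le C\sqrt{\Delta+\varepsilon}$.*

**Lemma A.3.** *There is a universal $\beta_0>0$ such that the following holds for $\varepsilon\le\beta\le\beta_0$. Suppose that a product algorithm with budget $T$, run on a GOE matrix $W$, always outputs $X\in\mathbb R^{p\times k}$ with $\|X\|_F^2\le kp$. If $\Pr[d(W,X)\le\beta]\ge1/4$, then $T\ge ck\ln(1/\beta)$.*

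*Proof of Theorem A.1.* Simulate the given algorithm by products, and replace each output of squared norm above $p$ by $0$. Both guarantees survive applying the same map to the outputs and to the target. For regular $W$, the resulting target is within $Ce^{-cp}$ of $\nu_W$. The new outputs are therefore $(\Delta+Cke^{-cp})$-independent, or $(\Delta+Ce^{-cp})$-calibrated, for $\nu_W$.

For part 1, exact samples from $\nu_W$ are $0$-calibrated. By Lemma A.2 and Markov's inequality, they have $d(W,X)\le C\sqrt\varepsilon$ with probability at least $0.9$. The algorithm's outputs thus have this property with overall probability at least $0.99(0.4-Cke^{-cp})\ge1/4$. Lemma A.3 gives $T\ge ck\ln(p/k)$.

For part 2, Lemma A.2 and Markov's inequality let us apply Lemma A.3 with $\beta=C\sqrt{\Delta+\varepsilon}$. This gives $T\ge ck\ln\min\{1/\Delta,p/k\}$. In addition, a uniformly chosen output of the original algorithm is within $\Delta/2$ of $\mu_{\mathcal L}$ in TV. Part 1 with $k=1$ then gives $T\ge c\ln p$. Averaging the two bounds completes the proof. ∎

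### A.2 Proof of Lemma A.2

We test the ensemble on random even statistics, for which correlations between models cannot cancel.

Fix $\lambda\in[-1,1]$ and write $\tilde\theta=(\alpha(\lambda)\Phi_\lambda)^{1/2}\theta$. The matrix $\alpha(\lambda)X^\top\Phi_\lambda X$ is the Gram matrix of $\tilde\theta_1,\dots,\tilde\theta_k$. Under $\nu_W$, the vector $\tilde\theta$ is a centered Gaussian with covariance $A=\alpha(\lambda)\Phi_\lambda\alpha(W)^{-1}$. By (2) and Cauchy–Schwarz,
$$\|A\|\le\frac{16}{ph},\qquad |\operatorname{tr}A-1|\le\operatorname{tr}(\Phi_\lambda|W-\lambda|)\le\sqrt{8h}.$$
Therefore $\mathbb E_{\nu_W}(\|\tilde\theta\|^2-1)^2\le 8h+2\operatorname{tr}A^2\le C\varepsilon^3$.

**Removing biased directions:** Let $\bar\mu$ be the average of the $k$ marginal laws, and let
$$Y=\mathbb E_{\bar\mu}\big[\mathbf 1\{\|\tilde\theta\|^2\le2\}\,\tilde\theta\tilde\theta^\top\big].$$
Let $\Pi$ project onto the eigenvectors of $Y$ with eigenvalue above $\varepsilon/k$. Since $\operatorname{tr}Y\le2$,
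$$\operatorname{rank}\Pi\le2k/\varepsilon,\qquad \|(I-\Pi)Y(I-\Pi)\|_F^2\le2\varepsilon/k.\tag{3}$$
Put $\hat\theta=(I-\Pi)\tilde\theta$, and define the good set
$$\mathcal G=\big\{\theta:\ \big|\|\tilde\theta\|^2-1\big|\le\varepsilon,\ \ \|\Pi\tilde\theta\|^2\le\varepsilon\big\}.$$
We have $\mathbb E_{\nu_W}\|\Pi\tilde\theta\|^2\le32k/(\varepsilon ph)=32\varepsilon^{20}$. Markov's inequality gives $\nu_W(\mathcal G^c)\le C\varepsilon$, and calibration then gives $\bar\mu(\mathcal G^c)\le\Delta+C\varepsilon$.

**The statistics:** For $v\sim\mathcal N(0,I)$, set
$$f_v(\theta)=\tfrac12\mathbf 1_{\mathcal G}(\theta)\big(\cos\langle v,\hat\theta\rangle-e^{-\|\hat\theta\|^2/2}\big)\in[-1,1].$$
The kernel $\kappa(\theta,\theta')=\mathbb E_v[f_v(\theta)f_v(\theta')]$ vanishes outside $\mathcal G\times\mathcal G$. On that set,
$$\kappa(\theta,\theta')=\tfrac14e^{-(\|\hat\theta\|^2+\|\hat\theta'\|^2)/2}\big(\cosh\langle\hat\theta,\hat\theta'\rangle-1\big),$$
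which lies between $c\langle\hat\theta,\hat\theta'\rangle^2$ and $C\langle\hat\theta,\hat\theta'\rangle^2$. By (3), $\iint\kappa\,d\bar\mu\,d\bar\mu\le C\varepsilon/k$.

Apply the variance condition to $f_v$ and average over $v$. Then apply the mean condition to $\theta\mapsto\kappa(\theta,\theta)$. We obtain
$$\mathbb E\sum_{i,j}\kappa(\theta_i,\theta_j)-k^2\iint\kappa\,d\bar\mu\,d\bar\mu\ \le\ k\big(\mathbb E_{\nu_W}\kappa(\theta,\theta)+\Delta\big)\ \le\ \mathbb E\sum_i\kappa(\theta_i,\theta_i)+2k\Delta .$$
The diagonal terms cancel, leaving
$$\mathbb E\sum_{i\ne j:\ \theta_i,\theta_j\in\mathcal G}\langle\hat\theta_i,\hat\theta_j\rangle^2\le Ck(\Delta+\varepsilon).\tag{4}$$

**Bounding the defect:** In $\alpha(\lambda)X^\top\Phi_\lambda X-I$, set to zero the rows and columns with $\theta_i\notin\mathcal G$. This change has expected rank at most $2k(\Delta+C\varepsilon)$. The remaining block is a sum of three matrices:

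- the Gram matrix of the vectors $\Pi\tilde\theta_i$, with trace norm at most $\varepsilon k$;
- the diagonal matrix with entries $\|\hat\theta_i\|^2-1$, with trace norm at most $2\varepsilon k$;
- the off-diagonal part of the Gram matrix of the $\hat\theta_i$.

By (4) and $\|\cdot\|_1\le\sqrt k\|\cdot\|_F$, the last has expected trace norm at most $Ck\sqrt{\Delta+\varepsilon}$. The expected defect at $\lambda$ is thus at most $C\sqrt{\Delta+\varepsilon}$. Integrating over $\lambda$ proves the lemma. ∎

### A.3 Proof of Lemma A.3

We need four helper lemmas. The first limits the number of queries. It uses the standard splitting of a Gaussian observation into independent parts [see Neufeld et al., 2024].

**Lemma A.4.** *Let $\delta>0$ and $s=\delta p$. Suppose we are given $Y_0=sW+\sqrt s\,Z$, where $Z$ is an independent $p\times p$ matrix of standard Gaussians. Then any product algorithm with budget $T$ can be simulated exactly with budget $T$ and at most $T/\delta$ products.*

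*Proof.* We maintain a matrix $S\succ0$, determined by the simulated algorithm's queries, and a matrix $Y=WS+\Xi$. The invariant is that, given $W$ and that algorithm's view, the rows of $\Xi$ are i.i.d. $\mathcal N(0,S)$. Initially $(S,Y)=(sI,Y_0)$.

To serve a query $x$, repeat the following while $S-xx^\top$ has a nonpositive eigenvalue. Take a corresponding unit eigenvector $e$, make the real query $x'=\sqrt s\,e$, and receive $y'$. Add $x'x'^\top$ to $S$ and $y'x'^\top$ to $Y$. This preserves the invariant.

Once $S-xx^\top\succ0$, draw a fresh $\zeta\sim\mathcal N(0,I)$ and answer
$$y=YS^{-1}x+(1-x^\top S^{-1}x)^{1/2}\zeta .$$
Then subtract $xx^\top$ from $S$ and $yx^\top$ from $Y$. The noise $z=y-Wx$ is standard Gaussian, and row $i$ of $\Xi$ has covariance $x$ with $z_i$. Thus $\Xi-zx^\top$ is independent of $z$ and has row covariance $S-xx^\top$. The answer has the correct law, and the invariant holds again.

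To count real queries, consider $\Psi(S)=\operatorname{tr}(sI-S)_+$, which is nonnegative and starts at $0$. Since $\operatorname{tr}(\cdot)_+$ is subadditive, $\Psi(S-xx^\top)\le\Psi(S)+\|x\|^2$. Each real query raises one nonpositive eigenvalue of $S-xx^\top$ by $s$, and so lowers $\Psi(S-xx^\top)$ by exactly $s$. There are therefore at most $pT/s=T/\delta$ real queries, each of squared norm $s$. ∎

The next lemma adapts the rotation argument of Chewi et al. [2023] to noisy products.

**Lemma A.5.** *Let $W_1$ be a random symmetric matrix with an orthogonally invariant law. Suppose a product algorithm with budget $T$ makes $N$ queries to $W_1$ and outputs $X\in\mathbb R^{p\times k}$, where $m=2N+k\le p$. The execution can be realized together with a random orthogonal matrix $O$, a filtration $(\mathcal F_j)$, and $p\times m$ matrices $U,Q,V$ with columns $u_j,q_j,v_j$, so that:*

1. *$\widetilde W=O^\top W_1O$ is $\mathcal F_0$-measurable.*
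2. *Each $q_j$ is $\mathcal F_{j-1}$-measurable. Each $u_j$ is standard Gaussian, $\mathcal F_j$-measurable, and independent of $\mathcal F_{j-1}$.*
3. *$V=U+\widetilde WQ$ and $\|Q\|_F^2\le pT$.*
4. *$Q=VK$ for a strictly upper triangular $K$, and $O^\top X=VB$ for some $B$.*

*Proof.* Draw independently a copy $\widetilde W$ of $W_1$, a Haar orthogonal $O$, and standard Gaussians $\tilde z_t$. Run the algorithm with $W_1=O\widetilde WO^\top$ and $z_t=O\tilde z_t$, which have the correct joint law. Let $\mathcal F_0$ be generated by $\widetilde W$ and the algorithm's coins.

We reveal $O$ only on the span $\mathcal V$ of the columns of $V$ built so far. By Haar invariance, its restriction to $\mathcal V^\perp$ remains a uniformly random isometry onto $(O\mathcal V)^\perp$.

Given the next query $x_t$, choose a unit vector $e\perp O\mathcal V$ with $x_t\in O\mathcal V+\mathbb Re$. Reveal $O^\top e$, which is uniform on the unit sphere of $\mathcal V^\perp$. With a fresh standard Gaussian $g$, append the columns
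$$v_j=u_j=\Pi_{\mathcal V}\,g+\|\Pi_{\mathcal V^\perp}g\|\,O^\top e,\qquad q_j=0 .$$
This $u_j$ is standard Gaussian and independent of the past. The vector $O^\top x_t$ is now known and lies in the enlarged span. Next append
$$q_{j+1}=O^\top x_t,\qquad u_{j+1}=\tilde z_t,\qquad v_{j+1}=u_{j+1}+\widetilde Wq_{j+1},$$
and reveal $Ov_{j+1}$, which is the algorithm's response. After the last query, perform the first of these two steps for each column of $X$. All four properties hold by construction. ∎

Because every column of $V$ contains fresh noise, the columns span a large volume.

**Lemma A.6.** *In the setting of Lemma A.5, let $\Phi\succ0$ be $\mathcal F_0$-measurable, with $\operatorname{tr}\Phi=1$ and $\|\Phi\|\le\phi\le1/(6m)$. Then*
$$\mathbb E\big[\det(V^\top\Phi V)^{-1}\mid\mathcal F_0\big]\le e^{6m^2\phi}.$$

*Proof.* The determinant equals $\prod_jr_j$, where $r_j=\|\Pi_j\Phi^{1/2}v_j\|^2$ and $\Pi_j$ projects away from the earlier vectors $\Phi^{1/2}v_i$. Given $\mathcal F_{j-1}$, the vector $\Pi_j\Phi^{1/2}v_j$ is Gaussian. Its covariance has eigenvalues $\sigma_i\in[0,\phi]$ whose sum is at least $1-m\phi$. A nonzero mean only decreases the Laplace transform of its squared norm. By concavity of the logarithm, for $t\ge0$,
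$$\mathbb E[e^{-tr_j}\mid\mathcal F_{j-1}]\le\prod_i(1+2t\sigma_i)^{-1/2}\le(1+2t\phi)^{-(1-m\phi)/(2\phi)} .$$
Integrating over $t$ gives $\mathbb E[r_j^{-1}\mid\mathcal F_{j-1}]\le(1-(m+2)\phi)^{-1}\le e^{6m\phi}$. Iterate over $j$. ∎

**Lemma A.7.** *If $\operatorname{def}(E)\le\beta$ with $0<\beta\le1/4$, then $|\det E|\le e^{\|E\|_1}(4\beta)^{k/2}$.*

*Proof.* Choose $E'$ of rank $r\le2\beta k\le k/2$ with $\|E-E'\|_1\le2\beta k$. By Weyl's inequality, the $k-r$ smallest singular values of $E$ sum to at most $2\beta k$. By AM–GM, their product is at most $(4\beta)^{k-r}\le(4\beta)^{k/2}$. Bound each remaining singular value $\sigma$ by $e^\sigma$. ∎

*Proof of Lemma A.3.* We may assume $T\le k/\varepsilon$, since otherwise $T\ge k\ln(1/\beta)$ already.

**Step 1: A short execution.** Apply Lemma A.4 with $\delta=\varepsilon^8$, and pad with zero queries to reach $N=\lfloor T/\delta\rfloor$. Gaussian conditioning gives $W=W_0+W_1$, where $W_0=\mathbb E[W\mid Y_0]$ and $W_1$ is independent of $Y_0$. Their laws are
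$$W_0\sim\sqrt{\tfrac{2\delta}{1+2\delta}}\;\mathrm{GOE},\qquad W_1\sim\sqrt{\tfrac1{1+2\delta}}\;\mathrm{GOE}.$$
Treat $Y_0$ as part of the coins. Since $W_0$ is then known, we have a product algorithm for $W_1$. We apply Lemma A.5 to it, noting that
$$m\le3k\varepsilon^{-9}\le p/6,\qquad \frac{m^2}{ph}\le9\varepsilon^3k,\qquad \frac m{ph}\le3\varepsilon^{12},\qquad hT\le\varepsilon^2k.\tag{5}$$

With probability at least $0.98$, the matrix $W_1$ is regular and $\|W_0\|\le5\sqrt\delta=5\varepsilon h$. On this event, let $\mathcal R=(W-\lambda-ih)^{-1}$ and $\mathcal R_1=(W_1-\lambda-ih)^{-1}$ for real $\lambda$. Then
$$\mathcal R_1=(I+\mathcal R_1W_0)\mathcal R,\qquad \|\mathcal R_1W_0\|\le5\varepsilon .$$
So $\mathcal R^*\mathcal R$ and $\mathcal R_1^*\mathcal R_1$ agree up to factors $1\pm C\varepsilon$ in the positive semidefinite order. The same holds for their normalizations $\Phi_\lambda(W)$ and $\Phi_\lambda(W_1)$. Writing $\Gamma_\lambda=X^\top\Phi_\lambda(W_1)X$ and using (2), we get
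$$\|X^\top\Phi_\lambda(W)X-\Gamma_\lambda\|_1\le C\varepsilon\operatorname{tr}\Gamma_\lambda,\qquad \int_{-1}^1\operatorname{tr}\Gamma_\lambda\,d\lambda\le8\pi k.\tag{6}$$

**Step 2: The polynomial and its growth.** Since $K$ is strictly triangular, $\det(I-\lambda K)=1$, and $B_\lambda=(I-\lambda K)^{-1}B$ is polynomial in $\lambda$. Define
$$P(\lambda)=\det\big(I_k-\alpha(\lambda)B_\lambda^\top B_\lambda\big).$$
At $\lambda_*=-3/(2b)$, we have $P(\lambda_*)=1$.

We bound $P$ in the manner of Carleman's determinant inequality. For $\lambda\in\mathbb C$, let $F=[\,I-\lambda K,\ \sqrt{-\alpha(\lambda)}\,B\,]$. Sylvester's identity gives $P(\lambda)=\det(FF^\top)$, so Cauchy–Binet gives $|P(\lambda)|\le\det(FF^*)$. Every positive semidefinite $m\times m$ matrix $A$ satisfies $\det A\le e^{\operatorname{tr}A-m}$. Hence
$$\det(V^\top V/p)\,\det(FF^*)\le\exp\big(\|VF\|_F^2/p-m\big).$$
Since $VF=[\,U+(\widetilde W-\lambda)Q,\ \sqrt{-\alpha(\lambda)}\,O^\top X\,]$, it follows that
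$$\ln|P(\lambda)|\le\frac{\|U+(\widetilde W-\lambda)Q\|_F^2}p-m+|\alpha(\lambda)|k-\ln\det\frac{V^\top V}p.\tag{7}$$

Condition on $\mathcal F_0$, with $\widetilde W$ regular. Expanding the square in (7) produces a term bounded by $(3+|\lambda|)^2T$, together with multiples of
$$\|U\|_F^2/p-m,\qquad \langle U,Q\rangle/p,\qquad \langle U,\widetilde WQ\rangle/p .$$
These three variables are centered, and the last two are martingale sums. Their variances are at most $2m/p$, $T/p$ and $9T/p$, all of which are $O(1)$. Lemma A.6 with $\Phi=I/p$ and Markov's inequality bound the last term of (7) by $6m^2/p+C\le Ck$, except with probability $0.005$. Together with Chebyshev's inequality, this shows that with conditional probability at least $0.99$,
$$\ln|P(\lambda)|\le C(1+|\lambda|^2)(T+k)\qquad\text{for all }\lambda\in\mathbb C.\tag{8}$$

**Step 3: The polynomial is small on half of $[-1,1]$.** For $\lambda\in[-1,1]$, put
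$$U_\lambda=V(I-\lambda K)=U+(\widetilde W-\lambda)Q,\qquad G_\lambda=U_\lambda^\top\Phi_\lambda(\widetilde W)U_\lambda .$$
Then $\Gamma_\lambda=B_\lambda^\top G_\lambda B_\lambda$ and $\det G_\lambda=\det(V^\top\Phi_\lambda(\widetilde W)V)$.

Keep the conditioning of Step 2. Each $u_j$ is independent of $q_j$, so (2) gives $\mathbb E\operatorname{tr}G_\lambda\le m+8hT$. Let $\psi(x)=x-1-\ln x$, which is convex and nonnegative. By Lemma A.6, Jensen's inequality and (5),
$$\mathbb E\operatorname{tr}\psi(G_\lambda)\le8hT+\frac{48m^2}{ph}\le C\varepsilon^2k .$$
Thus, with conditional probability at least $0.99$,
$$\int_{-1}^1\operatorname{tr}\psi(G_\lambda)\,d\lambda\le C\varepsilon^2k.\tag{9}$$

With positive probability, (6), (8), (9) and $d(W,X)\le\beta$ all hold. Fix such an outcome; the rest of the proof is deterministic. Apply Markov's inequality to the three integrals, and use (6) and $\varepsilon\le\beta$. We obtain a set $\Lambda\subseteq[-1,1]$ of measure at least $1$ on which
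$$\operatorname{tr}\Gamma_\lambda\le Ck,\qquad \operatorname{tr}\psi(G_\lambda)\le C\varepsilon^2k,\qquad \operatorname{def}(I-\alpha(\lambda)\Gamma_\lambda)\le C\beta .$$

Fix $\lambda\in\Lambda$. Factor $B_\lambda=O'S$, where $O'$ has $k$ orthonormal columns and $S$ is $k\times k$. Let $G=O'^\top G_\lambda O'$. Jensen's inequality along the eigenvectors of $G$, together with $\psi\ge0$, gives $\operatorname{tr}\psi(G)\le\operatorname{tr}\psi(G_\lambda)$. Since $|x-1|\le C(\sqrt{\psi(x)}+\psi(x))$, we have
$$\|G-I\|_1\le C\varepsilon k,\qquad -\ln\det G\le\operatorname{tr}\psi(G)+k\le Ck .$$
Set $S_1=G^{1/2}S$, so that $S_1^\top S_1=\Gamma_\lambda$. Then
$$P(\lambda)=\det(I-\alpha(\lambda)SS^\top)=\frac{\det E}{\det G},\qquad E=(G-I)+(I-\alpha(\lambda)S_1S_1^\top).$$
The matrix $S_1S_1^\top$ is orthogonally similar to $\Gamma_\lambda$. Therefore $\operatorname{def}(E)\le C\beta$ and $\|E\|_1\le Ck$. For $\beta_0$ small enough, Lemma A.7 gives
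$$\ln|P(\lambda)|\le Ck+\tfrac k2\ln(C\beta)\le-\tfrac k4\ln(1/\beta)\qquad\text{for }\lambda\in\Lambda.\tag{10}$$

**Step 4: Comparing the two bounds.** We use the classical two-constants argument [Ransford, 1995]. Let $\mathcal J(\zeta)=(\zeta+1/\zeta)/2$, and choose $\zeta_*<-1$ with $\mathcal J(\zeta_*)=\lambda_*$. The function $\ln|P\circ\mathcal J|$ is subharmonic near the annulus $1\le|\zeta|\le2|\zeta_*|$. Its value at $\zeta_*$ is thus at most its boundary average under harmonic measure at $\zeta_*$.

The annulus and the point $\zeta_*$ are universal. Harmonic measure has a continuous positive density on the inner circle, so this density is bounded below by a universal constant. The preimage of $\Lambda$ on that circle has length at least $2$, and (10) holds there. On the rest of the boundary, (8) gives the bound $C(T+k)$. Hence
$$0=\ln|P(\lambda_*)|\le C(T+k)-ck\ln(1/\beta).$$
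For $\beta_0$ small enough, the term $Ck$ is absorbed, and $T\ge ck\ln(1/\beta)$. ∎

### A.4 Extending to Correlated Noise

Shejwalkar et al. also recycle checkpoints of DP-FTRL, whose noise is correlated over time. Our lower bounds extend to its full-batch, unclipped form.

Suppose that $N$ gradients receive Gaussian noise that is independent across coordinates and has a fixed covariance $\Sigma\succ0$ across time. The sensitivity-based zCDP parameter is
$$\rho=\frac{L^2}2\sup_{\|a_t\|\le1}\sum_{s,t}(\Sigma^{-1})_{st}\langle a_s,a_t\rangle\ \ge\ \frac{L^2}2\max_{a\in\{\pm1\}^N}a^\top\Sigma^{-1}a .$$
For a positive semidefinite matrix, the semidefinite relaxation of the last maximum exceeds it by a factor of at most $\pi/2$ [Nesterov, 1998]. By duality, there is a diagonal matrix $D\succeq\Sigma^{-1}$ with $\operatorname{tr}D\le\pi\rho/L^2$.

We can therefore simulate the mechanism by querying with weights $\eta_t=2D_{tt}$ and adding data-independent noise with covariance $\Sigma-D^{-1}\succeq0$. This simulation costs at most $2\pi\rho/L^2$, whereas independent noise at the same $\rho$ permits cost $4\rho/L^2$. The lower bounds on $\rho$ implied by Theorem A.1 thus weaken by a factor of at most $\pi/2$.
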